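# Group testing and first moment evidence: how large is the error?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bernoulli group testing, let $\phi(\ell)$ be the least number of positive tests left unexplained by $k$ candidate items, exactly $\ell$ of which are defective. Iliopoulos and Zadik proved that $\phi(\ell)$ is at least an explicit first moment prediction minus $O(\ln k)$, and conjectured that the prediction is accurate to $O(\ln k)$. Lovig and Zadik refuted this for very sparse instances. We determine how far the lower bound can be raised.

We consider $k=\lfloor p^\alpha\rfloor$ defectives among $p$ items, and tests that are positive with probability $1/2$. We allow every $\alpha\in(0,1)$, every rate $R\in(1/2,1)$ and all overlaps $\ell\le(1-\epsilon)k$.

1. At $\ell=0$ the problem is random maximum coverage, and the error has a phase transition at an explicit $\alpha_c(R)$. Below it, the error is $\Theta(\ln k)$ and the optimum follows a discrete Gumbel law. Above it, the error is $k^{\theta+o(1)}$ for an explicit $\theta>0$.
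2. At overlap $\ell$ the error equals, up to constant factors, the error at zero plus $\ell\ln k$. When $\ell$ is proportional to $k$, no prediction based only on the numbers of positive tests and candidates is accurate to $o(\sqrt{k\ln k})$.
3. The first moment conditioned on the columns of the defective items is accurate to $O(\ln k)+k(k/p)^c$ at all these overlaps, for some $c=c(R,\epsilon)>0$. For small $\alpha$ this is the conjectured precision.

## 1 Introduction

Group testing asks for $k$ defective items among $p$, using $n$ pooled tests that each report whether the pool contains a defective [2]. In the Bernoulli design, every item joins every test independently with probability $q$. Throughout the paper,

$$k=\lfloor p^\alpha\rfloor,\qquad (1-q)^k=\tfrac12,\qquad n=\Big\lfloor R^{-1}\log_2\tbinom pk\Big\rfloor ,$$

where $\alpha\in(0,1)$ and $R\in(1/2,1)$ are fixed. At these rates exhaustive search finds all but $o(k)$ of the defectives [15], while the best known efficient decoder needs $R<\ln2$ [16]. We write a.a.s. for "with probability tending to one as $p\to\infty$".

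Iliopoulos and Zadik [10] studied this gap through an optimization landscape. Call an item a *candidate* if it lies in no negative test. Let $M$ be the number of positive tests and $N$ the number of non-defective candidates. For a set $\sigma$ of candidates, let $H(\sigma)$ count the positive tests that it leaves *unexplained*, meaning that they contain no item of $\sigma$. Define

$$\phi(\ell)=\min\{H(\sigma):\ \sigma\text{ consists of $k$ candidates, exactly $\ell$ of them defective}\}.$$

Write $\mathrm{KL}(x\|y)$ for the divergence between two Bernoulli laws. The *first moment prediction* for $\phi(\ell)$ is the solution $\Phi(\ell)\le(1-2^{\ell/k-1})M$ of

$$M\cdot\mathrm{KL}\Big(\frac{\Phi(\ell)}M\,\Big\|\,1-2^{\ell/k-1}\Big)=\ln\left[\binom k\ell\binom N{k-\ell}\right].\tag{1}$$

We study its error, $\mathrm{err}(\ell)=\phi(\ell)-\Phi(\ell)$.

**Theorem 1.1** ([10, Theorem B.8]). *For each $\epsilon>0$ there is $C$ such that a.a.s. $\mathrm{err}(\ell)\ge-C\ln k$ for all $\ell\le(1-\epsilon)k$.*

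**Conjecture 1.2** ([10, Conjecture B.9]). *The same holds with the conclusion $|\mathrm{err}(\ell)|\le C\ln k$.*

**Remark 1.1.** The precision matters. One step in $\ell$ changes $\Phi$ by $O(\ln k)$, so the conjecture describes the landscape at the scale of single swaps. It is the hypothesis from which [10] deduces that there is no Overlap Gap Property of unbounded width.

The closest later work is by Lovig and Zadik [13]. For sufficiently small $\alpha$, they showed that the conjecture is false, because rare degree fluctuations of the defectives inflate the first moment. They also showed that an overlap gap does appear at high rates. Again for small $\alpha$, they found $\phi(0)$ up to an error $o(M)=o(k\ln k)$, using a second moment argument built on the flatness technique of [3]. Separately, Coja-Oghlan et al. [7] gave low-degree evidence of computational hardness.

These results leave the size of the error open. At overlap zero the defectives play no role, and there the known bounds allow anything from $O(\ln k)$ to $o(k\ln k)$, even for small $\alpha$. So we ask:

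*By how much can Theorem 1.1 be improved, and does any first moment prediction have the precision of Conjecture 1.2?*

We answer the first question up to a factor $k^{o(1)}$, for all $\alpha\in(0,1)$, $R\in(1/2,1)$ and $\ell\le(1-\epsilon)k$. We answer the second affirmatively for small $\alpha$.

## 2 Contributions

We state the results informally here and formally in Appendix B. The standing assumptions of Section 1 apply to all of them.

### 2.1 A phase transition at overlap zero

Let $w\in(0,1/2)$ solve $h_2(w)=2-2R$, where $h_2$ is the binary entropy. Let $J(x;y)=x\ln(x/y)-x+y$ be the Poisson rate function. Set

$$\rho=2(1-w),\qquad\beta=\ln\frac{1-w}w,\qquad x_1=\frac{2(R-w)}{\ln\rho},\qquad x_2=\frac{2(R-w)}\beta,$$

$$\delta_1=J(x_1;\rho),\qquad\delta_2=J(x_2;1-w),\qquad\delta=\min\{\delta_1,\delta_2\}>0,$$

$$\theta=1-\frac{(1-\alpha)\,\delta}{2R\alpha},\qquad\alpha_c=\frac{\delta}{2R+\delta}.$$

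Thus $\theta>0$ exactly when $\alpha>\alpha_c$.

**Theorem 2.1 (Informal Statement).** *If $\alpha<\alpha_c$, then $\mathrm{err}(0)=(1+o(1))\frac{\ln k}{2\beta}$, the optimum $\phi(0)$ has a discrete Gumbel law, and the sets within $O(1)$ of this optimum are pairwise disjoint. If $\alpha\ge\alpha_c$, then $\mathrm{err}(0)=k^{\theta+o(1)}$.*

Below $\alpha_c$, the optimum behaves as if the $\binom Nk$ values of $H$ were independent, as in the random energy model [8].

The two exponents come from two obstructions. Put $\mu=Mq$, and condition a fixed $k$-set on being as good as (1) predicts.

- *Shortage.* Its members lie in about $\rho\mu$ tests each, so about $ke^{-\delta_1\mu}$ of them lie in more than $x_1\mu$ tests. Beyond that degree, the set needs more items than a typical instance contains.
- *Instability.* About $ke^{-\delta_2\mu}$ members can each be removed at a cost of at most $x_2\mu$ tests. About as many outsiders would each gain more than that. The set then has improving swaps, so it is not a minimizer.

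Each obstruction is the dominant one at some rates, as these rounded values show.

| $R$ | $\delta_1$ | $\delta_2$ | $\alpha_c$ | $\theta$ at $\alpha=1/3$ |
|---|---|---|---|---|
| 0.60 | 0.014 | 0.012 | 0.010 | 0.98 |
| 0.75 | 0.050 | 0.049 | 0.031 | 0.94 |
| 0.90 | 0.110 | 0.135 | 0.058 | 0.88 |

Lemma C.2 gives $\delta<2R-1<R$, so $\alpha_c<1/3$ at every rate. The experiments of [10] use $\alpha=1/3$, which is therefore always in the regime of polynomial error.

### 2.2 The error at every overlap

**Theorem 2.2 (Informal Statement).** *Uniformly over $\ell\le(1-\epsilon)k$,*
$$\mathrm{err}(\ell)=\Theta\big(\mathrm{err}(0)+\ell\ln k\big).$$

For $\alpha<\alpha_c$, the bound in Conjecture 1.2 thus holds exactly at bounded overlaps. For $\alpha>\alpha_c$ it holds at none.

A better formula in $M$ and $N$ cannot help. When $\ell$ is proportional to $k$, the value $\phi(\ell)$ fluctuates by $\Omega(\sqrt{k\ln k})$ even after these two numbers are fixed (Proposition B.3).

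### 2.3 A prediction with the conjectured precision

Let $\Psi(\ell)$ be the level at which the expected number of solutions reaches one, *given the columns of the defective items*.

**Theorem 2.3 (Informal Statement).** *There is $c=c(R,\epsilon)>0$ such that $|\phi(\ell)-\Psi(\ell)|\le O(\ln k)+k(k/p)^c$ for all $\ell\le(1-\epsilon)k$. For $\alpha\le c/(1+c)$, this error is $O(\ln k)$.*

We do not determine the best $c$, nor the factor $k^{o(1)}$ in Theorem 2.1.

### 2.4 Methods

To bound $\phi$ from above, we plant a solution and use the fact that a planted instance rarely has far fewer solutions than the mean [1]. Fractional moments, in the style of Gallager [9], show that most solutions share few items with the planted one. We then delete the shared items, an idea from the proof of the spread lemma in [14]. The Gumbel law comes from the size-bias characterization of the Poisson distribution [4].

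For the lower bounds, we count only sets that avoid the two obstructions. Counting only locally optimal solutions goes back at least to [12], and local structure also corrects the first moment for sparse independent sets [5]. At positive overlap we quantify the effect found in [13]. Proposition B.3 uses Chatterjee's perturbation method [6].

## References

1. D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
2. M. Aldridge, O. Johnson and J. Scarlett. Group testing: an information theory perspective. arXiv:1902.06002.
3. P. Balister, B. Bollobás, J. Sahasrabudhe and A. Veremyev. Dense subgraphs in random graphs. *Discrete Appl. Math.*, 2019.
4. A. D. Barbour, L. Holst and S. Janson. *Poisson Approximation*. Oxford, 1992.
5. T. Bohman and J. Hofstad. Two-point concentration of the independence number of the random graph. *Forum Math. Sigma*, 2024.
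6. S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 2019.
7. A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein and I. Zadik. Statistical and computational phase transitions in group testing. arXiv:2206.07640.
8. B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
9. R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory*, 1965.
10. F. Iliopoulos and I. Zadik. Group testing and local search: is there a computational-statistical gap? arXiv:2011.05258.
11. K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
12. L. Kirousis, E. Kranakis, D. Krizanc and Y. Stamatiou. Approximating the unsatisfiability threshold of random formulas. *Random Structures Algorithms*, 1998.
13. M. Lovig and I. Zadik. On the MCMC performance in Bernoulli group testing and the random max set-cover problem. arXiv:2410.09231.
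14. E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
15. J. Scarlett and V. Cevher. Phase transitions in group testing. *SODA*, 2016.
16. J. Scarlett and V. Cevher. Near-optimal noisy group testing via separate decoding of items. arXiv:1710.08704.

## A Organization of the appendices

Appendix B contains the formal statements, and Appendix C the common tools. Appendix D treats overlap zero and Appendix E positive overlaps. Appendix F analyzes the conditional prediction. Two calculus lemmas are proved in Appendix G.

## B Formal statement of the results

### B.1 The model

We have $M\sim\mathrm{Bin}(n,1/2)$ and, given $M$, $N\sim\mathrm{Bin}(p-k,(1-q)^{n-M})$. Put $g=2R-1$ and $a=2R\alpha/(1-\alpha)$. Chernoff bounds show that a.a.s.

$$\mu:=Mq=\frac{1+o(1)}{2R}\ln\frac pk,\qquad\ln\frac Nk=(g+o(1))\mu,\qquad\ln k=(a+o(1))\mu.\tag{2}$$

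In the proofs we condition on the defective set, the outcomes and the set of candidates, and we assume (2). The remaining randomness has two independent parts.

- The incidences between the $N$ non-defective candidates and the $M$ positive tests are i.i.d. Bernoulli$(q)$.
- The defective entries of each positive test are i.i.d. Bernoulli$(q)$, conditioned not to be all zero. Different tests are independent.

From now on "test" means "positive test". Note that

$$M=\Theta(k\mu),\qquad\mathrm{KL}(w\|\tfrac12)=g\ln2,\qquad\Phi(0)=(w+o(1))M,\qquad ke^{-\delta\mu}=k^{\theta+o(1)}.$$

Constants may depend on $\alpha,R,\epsilon$ unless we say otherwise.

### B.2 The theorems

For an integer $t$, let $\lambda_t=\binom Nk\Pr[\mathrm{Bin}(M,\frac12)\le t]$. Let $\hat\beta=\ln\frac{M-\Phi(0)}{\Phi(0)}=\beta+o(1)$.

**Theorem B.1.** *Fix $\alpha\in(0,1)$ and $R\in(1/2,1)$.*

*(a) If $\alpha<\alpha_c$, then*
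$$\sup_t\big|\Pr[\phi(0)>t\mid M,N]-e^{-\lambda_t}\big|\to0\quad\text{in probability},$$
*and $\mathrm{err}(0)-\frac{\ln M}{2\hat\beta}$ is tight. For each fixed $C$, a.a.s. the $k$-sets of non-defective candidates with $H\le\phi(0)+C$ are pairwise disjoint.*

*(b) If $\alpha\ge\alpha_c$, then for each $\eta>0$, a.a.s. $k^{\theta-\eta}\le\mathrm{err}(0)\le k^{\theta+\eta}$.*

**Theorem B.2.** *Fix $\alpha,\epsilon\in(0,1)$ and $R\in(1/2,1)$. There are $c,C>0$ such that a.a.s., for all $0\le\ell\le(1-\epsilon)k$,*
$$c\,(\mathrm{err}(0)+\ell\ln k)\le\mathrm{err}(\ell)\le C\,(\mathrm{err}(0)+\ell\ln k).$$

**Proposition B.3.** *Fix $\alpha,\zeta\in(0,1)$ and $R\in(1/2,1)$. There is $c>0$ such that, for large $p$ and every function $G$,*
$$\Pr\big[\,|\phi(\lfloor\zeta k\rfloor)-G(M,N)|\le c\sqrt{k\ln k}\,\big]\le\tfrac23 .$$

For a set $A$ of defectives, let $U(A)$ be the set of tests that $A$ misses, and let $u_A=|U(A)|$. Define

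$$\Psi(\ell)=\min\Big\{t\in\mathbb Z:\ \binom N{k-\ell}\sum_{|A|=\ell}\Pr\big[\mathrm{Bin}(u_A,2^{\ell/k-1})\le t\big]\ge1\Big\}.\tag{3}$$

**Theorem B.4.** *Fix $R\in(1/2,1)$ and $\epsilon\in(0,1)$. There is $c=c(R,\epsilon)>0$ with the following property. For each $\alpha\in(0,1)$ there is $C$ such that a.a.s., for all $0\le\ell\le(1-\epsilon)k$,*
$$|\phi(\ell)-\Psi(\ell)|\le C\ln k+k(k/p)^c.$$

## C Tools

We often use $(\sum_iy_i)^s\le\sum_iy_i^s$, valid for $y_i\ge0$ and $0<s\le1$.

### C.1 Binomial estimates

Let $X$ be binomial with success probability $o(1)$ and mean $(y+o(1))\mu$. Stirling's formula gives

$$\Pr[X>x\mu]=e^{-(J(x;y)+o(1))\mu}\ \ (x>y),\qquad\Pr[X\le x\mu]=e^{-(J(x;y)+o(1))\mu}\ \ (0<x<y).\tag{4}$$

Consecutive binomial probabilities have the ratio

$$\frac{\Pr[\mathrm{Bin}(u,v)=i-1]}{\Pr[\mathrm{Bin}(u,v)=i]}=\frac{i(1-v)}{(u-i+1)v},\tag{5}$$

which increases with $i$. So for $t=(w+o(1))M$, the lower tail of $\mathrm{Bin}(M,\frac12)$ is within a constant factor of its last term. Stirling's formula and (1) then give

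$$\lambda_t=\Theta(M^{-1/2})\binom Nke^{-M\,\mathrm{KL}(t/M\|1/2)}=\Theta(M^{-1/2})\,e^{\hat\beta(t-\Phi(0))+O((t-\Phi(0))^2/M)}.\tag{6}$$

In particular, Markov's inequality shows that $\mathrm{err}(0)\ge1$ a.a.s.

### C.2 Tilting one test

Consider $K$ items that each join a test independently with probability $q$. They all miss it with probability $v=(1-q)^K$. For $0<\bar w<v$ and $x\in[0,1]$, define

$$e^{-\bar\beta}=\frac{\bar w(1-v)}{v(1-\bar w)},\qquad z_x=1-(1-e^{-\bar\beta})v^{1-x},\qquad D(x)=\frac{v^xz_x}{z_0}\ln z_x-\ln z_0.\tag{7}$$

For a subset $S$ of $xK$ of the items, let $f_x=z_x/z_0$ if $S$ misses the test, and $f_x=1/z_0$ otherwise. Direct substitution shows the following.

- The function $f_1$ is a probability density, under which the miss probability becomes $\bar w$.
- The function $f_x$ is the conditional expectation of $f_1$ given the entries of $S$.
- $D(x)=\mathbb E[f_x\ln f_x]$.

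**Lemma C.1.** *The function $D$ is strictly convex, with $D(0)=0$ and $D(1)=-\bar w\bar\beta-\ln z_0=\mathrm{KL}(\bar w\|v)$.*

**Lemma C.2.** *We have $\rho<x_1\le\rho^2$ and $\sqrt{w(1-w)}<x_2<1-w$. Hence, with $\beta'=\ln(x_2/w)$, the numbers*
$$s_1=\frac{\ln(x_1/\rho)}{\ln\rho},\qquad s_2=\frac1{\beta'}\ln\frac{1-w}{x_2}$$
*lie in $(0,1]$. They satisfy*

$$-s_1(g+\rho-1)+\rho(\rho^{s_1}-1)=-\delta_1,\tag{8}$$

$$s_2\big(g+w(e^{\beta'}-1)\big)-(1-w)(1-e^{-s_2\beta'})=-(1+s_2)\delta_2.\tag{9}$$

*Moreover, $0<\delta<g$ and $\delta<2J(\rho;1)$.*

Both lemmas are proved in Appendix G.

### C.3 Planting and deleting

Fix the defective columns and an overlap $\ell\le(1-\epsilon)k$, and let $K=k-\ell$. Let $\mathcal A$ be a family of $\ell$-sets of defectives, and let $I$ be a set of integers with maximum $t$.

Call $(A,B)$ *good* if $A\in\mathcal A$, $B$ is a $K$-set of non-defective candidates, and $H(A\cup B)\in I$. Let $Z$ count the good pairs, and suppose $\lambda=\mathbb EZ>0$. To define the *planted law* $\Pr^*$, fix $B_0$, draw $A_0$ uniformly from $\mathcal A$, and condition on $(A_0,B_0)$ being good.

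**Lemma C.3.** *(a) $\Pr^*[Z=j]=j\Pr[Z=j]/\lambda$.*

*(b) Consider the planted law with $N+K$ non-defective candidates, and the corresponding $\lambda$. Suppose that, with probability at least $1-\xi$, at most $\xi\lambda$ good pairs have $|B\cap B_0|>r_0$. Then in the original model, with probability at least $1-2\xi-k^{-2}$,*
$$\phi(\ell)\le t+O(r_0\ln k).$$

*Proof.* By symmetry, $\Pr^*[Z=j]$ does not depend on $B_0$. Averaging over $B_0$ shows that it equals $\mathbb E[Z\mathbf 1\{Z=j\}]/\lambda$. This is (a).

Part (a) gives $\Pr^*[Z\le\xi\lambda]\le\xi$. So with probability at least $1-2\xi$, some good pair has $|B\cap B_0|\le r_0$.

Given $A_0$ and the tests that $A_0\cup B_0$ leaves unexplained, the tests are independent. Each contains a given item of $B_0$ with probability at most $q/(1-(1-q)^K)=O(q)$. Hence, with probability at least $1-k^{-2}$, every item of $B_0$ lies in $O(\ln k)$ tests.

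Replace the items of $B\cap B_0$ by arbitrary non-defective candidates outside $B\cup B_0$. This raises $H$ by $O(r_0\ln k)$ at most. The new set avoids $B_0$, and the $N$ columns outside $B_0$ have their original law. ∎

Replacing $N$ by $N+K$ preserves (2) and can only increase $\lambda$. We therefore keep writing $N$ when we apply part (b).

## D Proof of Theorem B.1

Here all items are non-defective candidates. A $k$-set is good if it has $H\le t$, so $\lambda=\lambda_t$.

### D.1 Overlaps with a planted solution

Fix a $k$-set $B_0$. For $S\subseteq B_0$ with $|S|=r$, put

$$T_S=\binom{N-k}{k-r}\Pr\big[\mathrm{Bin}(H(S),(1-q)^{k-r})\le t\ \big|\ H(S)\big].$$

This is the expected number of good $B$ with $B\cap B_0=S$, given the columns of $B_0$.

**Lemma D.1.** *Fix $\eta\in(0,\delta)$ and let $\Delta=ke^{-(\delta-\eta)\mu}$. There is $\kappa\in(0,1/2)$ with the following property. Let $t=(w+o(1))M$, and condition on $H(B_0)=h$, where $t-\sqrt\mu\le h\le t$. Then for large $p$:*

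1. *$\sum_{|S|=r}\mathbb E(T_S/\lambda_t)^{s_1}\le\Delta^r/r!$ for $1\le r\le\kappa k$.*
2. *A.a.s. $\sum_{\kappa k<|S|<(1-\kappa)k}T_S\le e^{-\Omega(M)}$.*
3. *$\sum_{|S|=k-j}\mathbb E\,T_S^{s_2}\le(\Delta^j/j!)^{1+s_2}$ for $1\le j\le\kappa k$.*

By (5), the condition on $h$ holds a.a.s. under $\Pr^*$.

*Proof.* Put $x=r/k$ and $y=(1-q)^{k-r}=2^{x-1}$. Under the conditioning,

$$H(S)-h\sim\mathrm{Bin}(M-h,\ 1/y-1).\tag{10}$$

Use (7) with $v=1/2$ and $\bar w=t/M$, so that $1/z_0=2(1-\bar w)=\rho+o(1)$. We write $o_\kappa(1)$ for a term that is uniformly small once $\kappa$ is small and $p$ is large.

*Small overlaps.* With $y'=ye^{-\bar\beta}/z_x$,

$$\Pr[\mathrm{Bin}(u,y)\le t]=z_x^u\sum_{i\le t}e^{\bar\beta i}\Pr[\mathrm{Bin}(u,y')=i].$$

We have $u=H(S)\ge h=\Omega(M)$, and $y'$ is bounded away from $0$ and $1$. So every point probability on the right is $O(M^{-1/2})$, and the whole expression is $O(M^{-1/2})e^{\bar\beta t}z_x^u$.

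By (6) and Lemma C.1, $\lambda_t=\Theta(M^{-1/2})\binom Nke^{\bar\beta t}z_0^M$. The factors $M^{-1/2}$ cancel, and we get

$$\frac{T_S}{\lambda_t}\le C\Big(\frac k{N-k}\Big)^r\Big(\frac{z_x}{z_0}\Big)^Mz_x^{-(M-H(S))}.$$

We bound the last two factors using three facts:

- $z_x/z_0=1-(1-2\bar w)(2^x-1)\le1-(1-2\bar w)rq$;
- $1/z_x=\rho+o_\kappa(1)$;
- $M-H(S)$ is binomial, with mean at most $2rq(M-h)=(\rho+o(1))r\mu$.

Since $1-2w=\rho-1$, these facts and (8) give

$$\mathbb E(T_S/\lambda_t)^{s_1}\le\exp\Big(r\mu\big[-s_1g-s_1(\rho-1)+\rho(\rho^{s_1}-1)+o_\kappa(1)\big]\Big)=e^{-(\delta_1-o_\kappa(1))r\mu}.$$

There are at most $k^r/r!$ sets $S$, which proves 1 for small $\kappa$.

*Large overlaps.* Let $j=k-r$ and

$$z'=1-y+ye^{-\beta'}=e^{-\beta'}\big(1+(1-y)(e^{\beta'}-1)\big).$$

Chernoff's bound and $1-y\le jq$ give

$$T_S\le\frac{N^j}{j!}e^{\beta't}z'^{\,H(S)}\le\frac{N^j}{j!}\,e^{\beta'\sqrt\mu+hjq(e^{\beta'}-1)}\,z'^{\,H(S)-h}.$$

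Here $z'=e^{-\beta'}+o_\kappa(1)$, and the binomial in (10) has mean at least $(M-h)jq$. Therefore

$$\mathbb E\,T_S^{s_2}\le\Big(\frac{k^j}{j!}\Big)^{s_2}\exp\Big(j\mu\big[s_2g+s_2w(e^{\beta'}-1)-(1-w)(1-e^{-s_2\beta'})+o_\kappa(1)\big]\Big).$$

Apply (9) and sum over at most $k^j/j!$ sets. This proves 3 for small $\kappa$. We now fix $\kappa$.

*Intermediate overlaps.* By (10), $H(S)$ has mean $(2^{-x}z_x/z_0+o(1))M$. Since $k=o(M)$, Hoeffding's inequality and a union bound show that a.a.s. all $2^k$ of these variables are within $o(M)$ of their means. On that event,

$$\ln T_S\le\ln\binom N{k-r}+\bar\beta t+H(S)\ln z_x=M\big(D(x)-xD(1)+o(1)\big).$$

We used $\ln\binom N{k-r}=((1-x)D(1)+o(1))M$ and the formula for $D(1)$ in Lemma C.1. By strict convexity, the right side is $-\Omega(M)$ uniformly on $[\kappa,1-\kappa]$. Summing over $S$ proves 2. ∎

### D.2 Proof of part (a)

Here $a<\delta$, so we can choose $\eta$ with $\Delta\to0$. Take $t$ with $\lambda_t=\Theta(1)$. By Lemma D.1, the sum of $T_S$ over nonempty proper subsets $S$ tends to zero in $\Pr^*$-probability. So a.a.s. no other good set meets $B_0$. Hence $Z=1+Z'$ a.a.s. under $\Pr^*$, where $Z'$ counts the good sets disjoint from $B_0$.

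The variable $Z'$ has the same law with and without planting. Without planting, $\mathbb E[Z-Z']\le\lambda_tk^2/N\to0$, because $a<\delta<g$. Lemma C.3(a) now gives, for each fixed $j\ge1$,

$$j\Pr[Z=j]=\lambda_t\Pr[Z=j-1]+o(1).$$

As $Z$ has bounded mean, it is tight, and this recursion forces $\Pr[Z=0]=e^{-\lambda_t}+o(1)$.

By (5), consecutive values of $\lambda_t$ in this range have ratio $e^\beta+o(1)$. Monotonicity in $t$ therefore extends the estimate uniformly to all $t$. Tightness of $\mathrm{err}(0)-\frac{\ln M}{2\hat\beta}$ follows from (6).

Finally, when $\lambda_t=\Theta(1)$, the expected number of good sets that meet another good set is $\lambda_t\cdot o(1)$. If $\lambda_t$ is a large enough constant, then $\phi(0)+C\le t$ with probability as close to one as we wish. This proves disjointness. ∎

### D.3 The upper bound in part (b)

Now $\Delta=k^{\theta+\eta/a+o(1)}$, so $\ln M\ll\Delta\ll k$. By (6), some $t=\Phi(0)+O(\Delta)$ has $\lambda_t\ge e^{4\Delta/s_2}$. Let $r_0=\lceil e^2\Delta\rceil$. Apply Lemma D.1 and Markov's inequality to the three ranges of $|S|$.

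- The sum of $T_S$ over $r_0<|S|\le\kappa k$ is $o(\lambda_t)$ in probability, because $\sum_{r>r_0}\Delta^r/r!\le\sum_{r>r_0}e^{-r}\to0$.
- The intermediate range contributes $o(1)$ a.a.s.
- The range $|S|\ge(1-\kappa)k$, including $B_0$ itself, contributes at most $e^{3\Delta/s_2}$ a.a.s., because $\sum_{j\ge0}(\Delta^j/j!)^{1+s_2}\le e^{2\Delta}$.

So the number of good sets with more than $r_0$ items in $B_0$ is $o(\lambda_t)$ in probability. Lemma C.3(b) gives $\mathrm{err}(0)=O(\Delta\ln k)$ a.a.s. Since $\eta$ is arbitrarily small, the bound follows. ∎

### D.4 The lower bound in part (b)

The case $\theta=0$ follows from $\mathrm{err}(0)\ge1$. So let $0<\eta<\theta$ and $t=\lfloor\Phi(0)+k^{\theta-\eta}\rfloor$. By (6), $\lambda_t\le\exp(O(k^{\theta-\eta}))$.

We will find a property $\mathcal P$ that a.a.s. every minimizer has, and such that

$$\Pr[B_0\text{ has }\mathcal P\mid H(B_0)=h]\le\exp(-k^{\theta-\eta/2})\qquad\text{for all }\Phi(0)\le h\le t.\tag{11}$$

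The expected number of sets with $\mathcal P$ and $\Phi(0)\le H\le t$ then tends to zero. Hence $\phi(0)>t$ a.a.s.

*Instability: the case $\delta=\delta_2$.* The *loss* of an item of $B_0$ is the number of tests in which it is the only item of $B_0$. The *gain* of an outside item is the number of its tests that $B_0$ leaves unexplained. Let $\mathcal P$ say that all losses exceed $x_2\mu$, or all gains are at most $x_2\mu$. A set without $\mathcal P$ has an improving swap, so every minimizer has $\mathcal P$.

Given $H(B_0)=h$, the losses are coordinates of a multinomial vector, with marginals $\mathrm{Bin}(M-h,q/(1-q))$. Such coordinates are negatively associated [11], so the probability that they all exceed a threshold is at most the product of the individual probabilities. By (4), all losses exceed $x_2\mu$ with probability at most $\exp(-ke^{-(\delta_2+o(1))\mu})$.

The $N-k$ gains are independent $\mathrm{Bin}(h,q)$ variables. Also

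$$J(x_2;w)-J(x_2;1-w)=x_2\beta-(1-2w)=g.$$

By (2) and (4), the probability that all gains are at most $x_2\mu$ obeys the same bound. This proves (11).

*Shortage: the case $\delta=\delta_1$.* Fix a small $\gamma>0$ and put $x=x_1+\gamma$. Call an item *heavy* if it lies in more than $x\mu$ tests. We have

$$J(x;1)-J(x;\rho)=x\ln\rho-(\rho-1)=g+\gamma\ln\rho.$$

By (2), (4) and Markov's inequality, a.a.s. the whole instance has at most

$$m=k\exp\big(-(J(x;\rho)+\tfrac12\gamma\ln\rho)\mu\big)$$

heavy items. Let $\mathcal P$ be the property of containing at most $m$ heavy items.

Condition on the $h$ tests that $B_0$ misses. Reveal the first $k'=\lfloor k/\mu^2\rfloor$ columns of $B_0$ one at a time. The number of tests they hit is binomial with mean at most $2k/\mu$, so it is below $k$ except with probability at most $e^{-k}$.

Consider one of the other $M-h$ tests that has not yet been hit when column $i$ is revealed. It contains item $i$ with probability $q/(1-(1-q)^{k-i+1})\ge2q$, independently of the other tests. So while fewer than $k$ tests have been hit, the next item is heavy with conditional probability at least

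$$\omega=\Pr[\mathrm{Bin}(M-h-k,2q)>x\mu]=e^{-(J(x;\rho)+o(1))\mu}.$$

Since $m=o(k'\omega)$, stochastic domination bounds the left side of (11) by

$$e^{-k}+\Pr[\mathrm{Bin}(k',\omega)\le m]\le e^{-k}+e^{-k'\omega/8}.$$

For small $\gamma$ we have $k'\omega\ge k^{\theta-\eta/3}$, which proves (11). ∎

## E Proofs of Theorem B.2 and Proposition B.3

For $\ell\le(1-\epsilon)k$, put $v=2^{\ell/k-1}\in[\frac12,2^{-\epsilon}]$ and $\pi=1/v-1$. For an $\ell$-set $A$ of defectives, $u_A\sim\mathrm{Bin}(M,\pi)$. Given the defective columns, $H(A\cup B)\sim\mathrm{Bin}(u_A,v)$ for each $(k-\ell)$-set $B$ of non-defective candidates.

Let $F=\Phi(\ell)/M$. By (1) and (2), $\mathrm{KL}(F\|1-v)=(g+o(1))\ln(1/v)$, whereas $\mathrm{KL}(0\|1-v)=\ln(1/v)$. As $0<g<1$, the value $F$ stays bounded away from both $0$ and $1-v$.

**Lemma E.1.** *A.a.s. $|\mathrm{err}(\ell)-\mathrm{err}(0)|\le C\ell\ln k$ for all $\ell\le(1-\epsilon)k$.*

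*Proof.* A.a.s. every candidate lies in $O(\ln k)$ tests. Swapping one item then shows that $|\phi(\ell+1)-\phi(\ell)|=O(\ln k)$.

One step in $\ell$ changes $v$ by $O(1/k)$ and the right side of (1) by $O(\ln k)$. In the range just described, $\mathrm{KL}(F\|1-v)$ has a bounded derivative in $v$, and its derivative in $F$ is bounded away from zero. So $\Phi$ changes by $O(M/k+\ln k)=O(\ln k)$. ∎

**Lemma E.2.** *There are $\delta'>\delta$ and $c>0$ such that a.a.s. $\mathrm{err}(\ell)\ge c\ell\ln k$ whenever $\max\{1,ke^{-\delta'\mu}\}\le\ell\le(1-\epsilon)k$.*

*Proof.* Define $\beta_\ell$ by $e^{-\beta_\ell}=\frac{Fv}{(1-F)(1-v)}$. It is bounded away from $0$ and $\infty$. Put $z=1-v+ve^{-\beta_\ell}$. Equation (1) says exactly that

$$\binom k\ell\binom N{k-\ell}e^{\beta_\ell\Phi(\ell)}\,\mathbb Ez^{u_A}=1 .$$

Let $\xi_A=z^{u_A}/\mathbb Ez^{u_A}$, and let $\bar\xi$ be its average over all $\ell$-sets $A$. Chernoff's bound and a union bound give

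$$\Pr[\phi(\ell)\le t\mid\text{defective columns}]\le e^{\beta_\ell(t-\Phi(\ell))}\,\bar\xi.\tag{12}$$

By Lemma C.2 we can fix $\delta'\in(\delta,2J(\rho;1))$. The function $s\mapsto s(\rho-1)-(\rho^s-1)$ vanishes at $s=1$, with derivative $-J(\rho;1)$. So we can fix $s\in(0,1)$ with

$$2\big[s(\rho-1)-(\rho^s-1)\big]>(1-s)\delta'.\tag{13}$$

We claim that, for some $c'>0$ and all $\ell$ in the stated range,

$$\mathbb E\bar\xi^{\,s}\le\binom k\ell^{1-s}\mathbb E\xi_A^s\le e^{-c'\ell\mu}.$$

First let $\ell\le\kappa k$. Then $1/z=\rho+o_\kappa(1)$. The variable $M-u_A$ is binomial, with success probability $o_\kappa(1)$ and mean $(2+o_\kappa(1))\ell\mu$. Hence

$$\ln\mathbb E\xi_A^s=2\ell\mu\big(\rho^s-1-s(\rho-1)+o_\kappa(1)\big).$$

Also $\ln\binom k\ell\le\ell\ln(ek/\ell)\le\ell(1+\delta'\mu)$. For small $\kappa$, the claim follows from (13).

Now let $\ell>\kappa k$. Then $\pi$ and $z$ stay in a compact subset of $(0,1)$, and strict concavity gives

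$$\mathbb E\xi_A^s=\left(\frac{1-\pi+\pi z^s}{(1-\pi+\pi z)^s}\right)^M\le e^{-\Omega(M)}.$$

Since $\binom k\ell=e^{o(M)}$, the claim holds here too.

By Markov's inequality, $\bar\xi\le e^{-c'\ell\mu/2}$ except with probability $e^{-c'\ell\mu/2}$. Take $t=\Phi(\ell)+c'\ell\mu/(4\beta_\ell)$ in (12). The total failure probability is at most $\sum_{\ell\ge1}2e^{-c'\ell\mu/4}=o(1)$. ∎

**Proof of Theorem B.2.** The upper bound is Lemma E.1. In the range of Lemma E.2,

$$\mathrm{err}(0)+\ell\ln k\le\mathrm{err}(\ell)+(C+1)\ell\ln k\le\Big(1+\frac{C+1}c\Big)\mathrm{err}(\ell).$$

The case $\ell=0$ is immediate. There remains $1\le\ell<ke^{-\delta'\mu}$, which can occur for large $p$ only if $\theta>0$. In that case Theorem B.1(b) gives $\ell\ln k=o(\mathrm{err}(0))$, and Lemma E.1 gives the lower bound. ∎

**Proof of Proposition B.3.** Let $\ell=\lfloor\zeta k\rfloor$. Independently for each test, with probability $\gamma/\sqrt M$, choose a uniformly random defective and add it to the test if it is absent. This changes neither the outcomes nor the candidates.

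Consider a pattern of $d$ defectives in one test. After one such insertion, its probability is at most $\frac dk(1+\frac{1-q}q)=\frac d{kq}$ times its original probability. Since $\mathbb Ed^2=O(1)$, the $\chi^2$-divergence between the perturbed and original laws of one test is $O(\gamma^2/M)$. For a small constant $\gamma$, the two laws of the instance are therefore within $1/10$ in total variation.

By Theorem B.2, a minimizer at overlap $\ell$ a.a.s. leaves $\Omega(M)$ tests unexplained. Each of them becomes explained independently with probability $\gamma\ell/(k\sqrt M)$. So the perturbed optimum $\phi'$ satisfies $\phi'\le\phi(\ell)-3c\sqrt{k\ln k}$ a.a.s., for some $c>0$.

Hence every interval $I$ of length $2c\sqrt{k\ln k}$ satisfies

$$2\Pr[\phi(\ell)\in I]-\tfrac1{10}\le\Pr[\phi(\ell)\in I]+\Pr[\phi'\in I]\le1+o(1).$$

These probabilities are conditional on $M$ and $N$, so $I$ may depend on them. ∎

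## F Proof of Theorem B.4

Keep $v$ and $\pi$ from Appendix E, and let $K=k-\ell$. All estimates below are uniform in $\ell\le(1-\epsilon)k$. The constants $\gamma,s,c_0,c_1$ depend only on $R$ and $\epsilon$.

By Hoeffding's inequality and a union bound, a.a.s. $u_A=(\pi+o(1))M$ for all $\ell$ and $A$. We condition on defective columns with this property and with property (16) below. It then suffices to prove the bound for each $\ell$ with failure probability $O(k^{-2})$.

### F.1 The lower bound

The function $v\ln v-(1-v)\ln(1-v)$ is concave on $[\frac12,1]$ and vanishes at both ends. It is therefore nonnegative, which says that $\pi\,\mathrm{KL}(0\|v)\ge\ln(1/v)$. As $g<1$, the equation

$$\pi\,\mathrm{KL}(w_\ell\|v)=g\ln(1/v)$$

has a solution $w_\ell\in(0,v)$. By compactness it is bounded away from $0$ and $v$.

We have $\ln\binom NK=(g\ln(1/v)+o(1))M$ and $\binom k\ell=e^{o(M)}$. So (3) gives $\Psi(\ell)=(w_\ell+o(1))\pi M$.

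By (5), the conditional first moment in (3) shrinks by at least a constant factor with each unit step below $\Psi(\ell)$. It is less than one at $\Psi(\ell)-1$. Hence $\phi(\ell)\ge\Psi(\ell)-C\ln k$, except with probability $k^{-2}$.

### F.2 The planted pair

By the pigeonhole principle, some value $u$ of $u_A$ contributes at least $1/(M+1)$ to the first moment in (3) at $\Psi(\ell)$. Let $\mathcal A=\{A:|A|=\ell,\ u_A=u\}$. Put

$$\Delta=ke^{-c_0\mu},\qquad t=\Psi(\ell)+\lceil C_0(\Delta+\ln k)\rceil,$$

with $c_0$ and $C_0$ to be chosen. We apply Lemma C.3 with $I=\{t\}$. By (5), a large $C_0$ makes $\ln\lambda$ exceed any prescribed multiple of $\Delta+\ln k$.

Use (7) with $\bar w=t/u=w_\ell+o(1)$. Then

$$uD(1)=(g+o(1))\mu K.\tag{14}$$

For $S\subseteq B_0$, let $\Lambda_A(S)$ be the product of $f_{|S|/K}$ over the tests in $U(A)$. If $(A,B_0)$ is good, then $\Lambda_A(B_0)$ equals $\Lambda^*:=e^{-\bar\beta t}z_0^{-u}$.

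Since $t$ is a mode of $\mathrm{Bin}(u,\bar w)$, a given pair is good with probability at least $1/((M+1)\Lambda^*)$. Under $\Pr^*$ the set $A_0$ is uniform on $\mathcal A$. Given $A_0$, the columns of $B_0$ have density at most

$$(M+1)\,\Lambda_{A_0}(B_0)\,\mathbf 1\{(A_0,B_0)\text{ is good}\}.$$

Given these columns, the expected number of $B$ with $B\cap B_0=S$ and $(A,B)$ good is at most

$$T_{A,S}=\binom{N-K}{K-|S|}\frac{\Lambda_A(S)}{\Lambda^*}.$$

### F.3 Moments for one test

By Lemma C.1 and compactness, some $\gamma\in(0,\frac14]$ satisfies $D(\frac12)\le(1-3\gamma)D(1)/2$. Convexity then gives

$$D(x)\le(1-3\gamma)xD(1)\quad(x\le\tfrac12),\qquad D(1)-D(x)\ge(1+3\gamma)(1-x)D(1)\quad(x\ge\tfrac12).$$

Work under the density $f_1$. The variable $\ln f_x$ is bounded and has mean $D(x)$. It is $O(x)$ outside an event of probability $O(x)$, so its second moment is $O(x)$. In the same way, $\ln(f_x/f_1)$ is bounded, with mean $D(x)-D(1)$ and second moment $O(1-x)$.

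A second-order expansion of the exponential gives, for a small constant $s>0$,

$$\begin{aligned}\ln\mathbb Ef_x^{1+s}&\le s(1-2\gamma)xD(1)&&(x\le\tfrac12),\\ \ln\mathbb Ef_1^{1-s}f_x^s&\le-s(1+2\gamma)(1-x)D(1)&&(x\ge\tfrac12),\\ \ln\mathbb Ef_1^{1-s}&\le-\tfrac78sD(1).\end{aligned}\tag{15}$$

Let $c_1>0$ be a uniform lower bound on $sD(1)/16$. Let $d_i$ count the tests whose only defective is $i$, so that $d_i\sim\mathrm{Bin}(M,q/(1-q))$. Choose $0<c_0<\min\{s\gamma g/2,\ 1-e^{-c_1}\}$. Markov's inequality shows that a.a.s.

$$\sum_{i\text{ defective}}e^{-c_1d_i}\le\Delta.\tag{16}$$

### F.4 The upper bound

*Overlaps $r\le K/2$.* Let $\bar\Lambda(S)$ be the average of $\Lambda_A(S)$ over $\mathcal A$. For $|S|=r$,

$$\frac1\lambda\sum_AT_{A,S}\le(M+1)\Big(\frac K{N-K}\Big)^r\bar\Lambda(S).$$

Under $\Pr^*$, the columns of $S$ have density at most $(M+1)\bar\Lambda(S)$. Jensen's inequality gives $\mathbb E\bar\Lambda(S)^{1+s}\le(\mathbb Ef_{r/K}^{1+s})^u$. By (2), (14) and (15),

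$$\sum_{|S|=r}\mathbb E^*\Big(\frac1\lambda\sum_AT_{A,S}\Big)^s\le(M+1)^2\frac{k^r}{r!}e^{-s\gamma g\mu r}\le(M+1)^2\frac{\Delta^r}{r!}.\tag{17}$$

*Overlaps $r=K-j>K/2$, including $j=0$.* Under $\Pr^*$ we have $\Lambda^*=\Lambda_{A_0}(B_0)$. Therefore

$$\mathbb E^*[T_{A,S}^s\mid A_0]\le(M+1)\binom Nj^s\,\mathbb E\big[\Lambda_{A_0}(B_0)^{1-s}\Lambda_A(S)^s\big].$$

The last expectation factorizes over tests. Let $d=|U(A_0)\setminus U(A)|$.

- The $u-d$ tests in both sets obey the second bound in (15).
- The $d$ tests only in $U(A_0)$ obey the third.
- The tests only in $U(A)$ each contribute $\mathbb Ef_{r/K}^s\le1$.

Since $(1+2\gamma)j/K\le\frac34$, the expectation is at most

$$\exp\Big(-s(1+2\gamma)\frac jK\,uD(1)-\frac18sD(1)\,d\Big).$$

The sets $U(A_0)$ and $U(A)$ have the same size, so

$$2d=|U(A_0)\triangle U(A)|\ge\sum_{i\in A_0\triangle A}d_i.$$

By (16), it follows that $\sum_Ae^{-sD(1)d/8}\le\prod_i(1+e^{-c_1d_i})\le e^\Delta$. Using (2) and (14), we obtain

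$$\mathbb E^*\Big(\sum_{|S|>K/2}\sum_AT_{A,S}\Big)^s\le(M+1)e^\Delta\sum_{j\ge0}\Big(\frac{k^j}{j!}\Big)^{1+s}e^{-s\gamma g\mu j}\le(M+1)e^{3\Delta}.\tag{18}$$

*Conclusion.* Let $r_0=\lceil C_1+ke^{-c_0\mu/2}\rceil$. For $r>r_0$ we have $\Delta^r/r!\le e^{(1-c_0\mu/2)r}$. As $\ln M=O(\mu)$, a large constant $C_1$ makes the sum of (17) over $r>r_0$ at most $k^{-6}$. A large $C_0$ makes (18) at most $k^{-6}\lambda^s$.

By Markov's inequality, $\sum_{|S|>r_0}\sum_AT_{A,S}\le k^{-4}\lambda$, except with probability $O(k^{-2})$. Apply Markov's inequality again, conditionally on the planted columns. Except with probability $O(k^{-2})$, at most $k^{-2}\lambda$ good pairs have $|B\cap B_0|>r_0$.

Lemma C.3(b) now gives, with the same order of failure probability,

$$\phi(\ell)\le t+O(r_0\ln k)\le\Psi(\ell)+O\big((1+ke^{-c_0\mu/2})\ln k\big).$$

Since $\mu\ge\frac12\ln(p/k)$ for large $p$, the theorem holds with $c=c_0/5$. ∎

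## G Proofs omitted from Appendix C

### G.1 Proof of Lemma C.1

The endpoint values follow from $z_0=(1-v)/(1-\bar w)$ and $z_1=e^{-\bar\beta}$. Put $y=v^{1-x}$ and $\chi=1-e^{-\bar\beta}\in(0,1)$. Expanding $(1-\chi y)\ln(1-\chi y)$ as a power series gives

$$D(x)=-\ln z_0+\frac v{z_0}\Big(-\chi+\sum_{m\ge2}\frac{\chi^my^{m-1}}{m(m-1)}\Big).$$

Each $y^{m-1}$ is a strictly convex function of $x$. ∎

### G.2 Proof of Lemma C.2

Take $v=1/2$ and $\bar w=w$. Then $v/z_0=1-w$ and $D(1)=g\ln2$. Differentiating the series above gives

$$D'(x)=(1-w)\ln2\cdot\frac{-\ln z_x-\chi y}y.$$

So $D'(0)=J(\rho;1)\ln2$ and $D'(1)=J(1-w;w)\ln2$. Strict convexity yields

$$J(\rho;1)<g<J(1-w;w).$$

Put $b=1-2w=\rho-1$, so that $x_1\ln\rho=x_2\beta=g+b$. The two inequalities then say that $x_1>\rho$ and $x_2<1-w$. In particular $\delta>0$.

Next,
$$g\ln2=\sum_{m\ge1}\frac{b^{2m}}{2m(2m-1)}\le b^2\ln2 .$$
Since $\ln\rho\ge b/\rho$, we get $g+b\le b\rho\le\rho^2\ln\rho$, which is $x_1\le\rho^2$. Also $x_2>b/\beta$. This is the logarithmic mean of $w$ and $1-w$, so it is at least their geometric mean.

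Identity (8) follows from $\rho^{1+s_1}=x_1$ and $s_1(g+b)=x_1\ln(x_1/\rho)$.

For (9), note that $\beta=(1+s_2)\beta'$ and $\delta_2=1-w-x_2-s_2\beta'x_2$. Hence $g+x_2-w=\beta'x_2-\delta_2$. The left side of (9) is therefore

$$s_2(\beta'x_2-\delta_2)-(1-w-x_2)=-(1+s_2)\delta_2.$$

Finally, (8) and $\rho^{s_1}-1\ge s_1\ln\rho$ give

$$\delta_1\le s_1\big(g-J(\rho;1)\big)\le g-J(\rho;1)<g.$$

The standard inequality $J(1+b;1)\ge b^2/(2+2b/3)$ gives $J(\rho;1)\ge3b^2/8$. Together with $g\le b^2$, this shows that $\delta\le5b^2/8<2J(\rho;1)$. ∎
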